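# How Small Is a Small Learning Rate? The Failure Probability of Randomly Initialized Scaled Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD) is a preconditioned method for low-rank matrix factorization. Jia et al. [2023] state that it converges from Gaussian initialization once the learning rate $\eta$ is below an unspecified constant $c_\eta$, and they observe that it fails at $\eta=0.8$. We ask what $c_\eta$ is.

We show that no such constant exists, and we find the law that replaces it. For every rank $d$, every spectrum and every $\eta\in(0,1)$, a high-dimensional run either converges linearly or is trapped forever away from the target. For square targets and a fixed initial variance, the upper limit of the trapping probability lies between $\mathcal E/2$ and $Cd^{3/2}(1+\eta^{-1}\ln\kappa)^5\mathcal E$, where $\kappa$ is the condition number and
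$$\mathcal E=\exp\Big(-\frac{\pi^2}{4|\ln(1-\eta)|}\Big).$$
In particular, ScaledGD converges with any prescribed confidence at a learning rate that does not depend on the dimension. We compute the limiting probability exactly in rank one, and its leading term as $\eta\to0$ whenever the smallest singular value is simple. That term is periodic in the logarithm of the initial variance.

## 1 Introduction

Let $M\in\mathbb R^{m\times n}$ have rank $d$. The factorization problem
$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}}\ \tfrac12\|UV^\top-M\|_F^2\tag{1}$$
is a basic model for non-convex low-rank estimation. Gradient descent solves it from small random initialization, at a rate that depends on the condition number [Ye and Du, 2021]. ScaledGD removes this dependence near a solution [Tong et al., 2021].

Jia et al. [2023] study ScaledGD from a Gaussian initialization that is not small. In their description, the iterates shrink towards the saddle point at the origin, leave it, and then converge linearly. Their Theorem 1 asserts this for $\eta\le c_\eta$. Their experiments show convergence at $\eta=0.1$ and non-convergence at $\eta=0.8$, although the minimizers are linearly stable for all $\eta\in(0,1)$. So *where does the boundary lie, and what happens beyond it?*

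The answer is a probability rather than a threshold. Our contributions are as follows.

1. We prove a dichotomy. As the dimensions grow, a run either converges linearly or eventually stays at distance at least $\sigma_d(M)$ from $M$.
2. We prove that the failure probability is $e^{-\pi^2/(4\eta)}$ up to factors polynomial in $d$, $1/\eta$ and $\ln\kappa$. The upper bound is a global convergence guarantee at a dimension-free learning rate. The lower bound shows that every learning rate can fail.
3. We identify the leading term, which is given by a quotient of theta functions.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 proves them.

## 2 Related work

### 2.1 Scaled gradient descent

For problem (1), ScaledGD is the iteration
$$\begin{aligned}U_{k+1}&=(1-\eta)U_k+\eta MV_k(V_k^\top V_k)^{-1},\\ V_{k+1}&=(1-\eta)V_k+\eta M^\top U_k(U_k^\top U_k)^{-1}.\end{aligned}\tag{2}$$
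Most guarantees use an informed initialization or change the method. Tong et al. [2021] and, for matrix sensing, Li and Huang [2026] use local or spectral initialization. Li et al. [2025] start in the column space of $M$ and modify the first step. Xu et al. [2023] allow small random initialization, for symmetric problems and with a damped preconditioner.

The closest work is Jia et al. [2023]. Theorem 3 below shows that their Theorem 1, with dimension-free constants, holds neither almost surely nor with probability tending to one. The fourth term of their Eq. (16) is unbounded near the origin, so their Eq. (24) does not follow from it. Theorem 3 also shows that their conclusion of linear convergence is correct outside an exponentially unlikely event.

### 2.2 Chaos and matrix iterations

Liang and Montúfar [2025] find chaos in gradient descent for (1) at large step sizes. The failure studied here occurs at every step size.

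Our proof uses several known ideas. Ye and Du [2021] analyze the sum and the difference of the two factors. For $m=n=d$, (2) is a damped Newton iteration for the matrix sign function [Denman and Beavers, 1976; Higham, 2008], which does not converge on imaginary eigenvalues. It acts on them by a Boole map, which preserves the family of Cauchy laws [Letac, 1977]. We follow these eigenvalues by a simple parameter exclusion in the spirit of Benedicks and Carleson [1985]. Products such as (3) go back to Newman [1964] in rational approximation.

## 3 Main results

Write $M=U_*\Sigma V_*^\top$ with $\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$ and $\kappa=\sigma_1/\sigma_d$. The entries of $U_0,V_0$ are independent $\mathcal N(0,\rho^2)$.

We fix $\Sigma$ and $\eta\in(0,1)$, and let $m,n\to\infty$ with $m/n$ bounded above and below. The variance may depend on $n$, provided that $\beta=\rho^2\sqrt{mn}$ stays bounded away from zero. This covers both a fixed variance and variance $1/n$. Set
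$$a=1-\eta,\qquad q=a^{-2},\qquad h_k=\frac{\eta\,q^k}{a\beta},\qquad J=\lceil\log_q\kappa\rceil+4 .$$
Let $p_n$ be the probability that $U_kV_k^\top$ does not converge to $M$.

### 3.1 Linear convergence or permanent failure

**Theorem 1** (Dichotomy). *There are deterministic times $k_*=\log_q\beta+\sqrt{\log_q n}+O(1)$ and a constant $C$, depending only on $\eta$, such that with probability tending to one, one of the following holds.*

*(a) For all $\varepsilon\in(0,1)$ and all $k\ge k_*+C(\sqrt{\ln n}+\ln\frac1\varepsilon)$, we have $\|U_kV_k^\top-M\|_F\le\varepsilon$.*

*(b) For all $k\ge k_*$, we have $\|U_kV_k^\top-M\|_2\ge\sigma_d$.*

### 3.2 The probability of failure

Define
$$\theta_i=\prod_{k\ge0}\frac{h_k\sigma_i-1}{h_k\sigma_i+1},\qquad \theta=\max_i|\theta_i|,\qquad s_i=\frac{4\sqrt{mn}}{m+n}\cdot\frac{|\theta_i|}{1-\theta_i^2}.\tag{3}$$
For independent standard Gaussian $d\times d$ matrices $G,G'$, let
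$$F(s)=\mathbb P\big(\det G\cdot\det(G+\mathrm{diag}(s)G')<0\big).$$

**Theorem 2** (Failure probability). *There is an absolute constant $C$ such that*
$$F(s)-o(1)\le p_n\le Cd^{3/2}J^5\theta+o(1).$$
*If $d=1$, then $p_n=\frac1\pi\arctan s_1+o(1)$. If $d\ge2$ and $\sigma_{d-1}\ge q^3\sigma_d$, then $p_n\le F(s)+C_dJ^{10}\theta^2+o(1)$, where $C_d$ depends only on $d$.*

**Theorem 3** (The learning rate law). *Let $m=n$, fix $\rho>0$, and put $p^*=\limsup_n p_n$. For every $\Sigma$ and every $\eta\in(0,1)$,*
$$\max\Big\{\frac{\mathcal E}2,\ \frac12-\frac1{2\sqrt{1+4d\mathcal E^2}}\Big\}\le p^*\le Cd^{3/2}J^5\,\mathcal E ,\tag{4}$$
*where $C$ is absolute and $\mathcal E=e^{-\pi^2/(2\ln q)}$. If $d=1$ or $\sigma_{d-1}>\sigma_d$, then*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\Bigg|\frac{p_n}{\mathcal E}-\sqrt{\frac8\pi}\ \mathbb E\Big(\sum_{i=1}^d\zeta_i^2\sin^2\varphi_i\Big)^{1/2}\Bigg|=0,\tag{5}$$
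*where $\varphi_i=\pi\log_q(h_0\sigma_i)$ and the $\zeta_i$ are independent $\mathcal N(0,1)$.*

These results have three consequences.

- **Confidence.** For a fixed spectrum, the supremum of the learning rates with $p^*\le\delta$ is asymptotic to $\pi^2/(4\ln\frac1\delta)$ as $\delta\to0$. For all spectra and $\delta\le1/2$, a rate of order $1/\ln(d\ln(e\kappa)/\delta)$ suffices.
- **Rank.** Let $\eta=c/\ln d$ and $d\to\infty$. If $c<\pi^2/6$ and $\ln\kappa\le d^{o(1)}$, then $p^*\to0$. If $c>\pi^2/2$, then $p^*\ge\frac12-o(1)$ for every spectrum.
- **Resonance.** If all singular values are equal and $\rho$ is tuned so that some $h_k\sigma_1$ equals one, then $\theta=0$. In this case $p_n\to0$ at any $\eta<1$.

For $d=1$ and $m=n$, the formula is $\frac2\pi\arctan\theta$. At $|\sin\varphi_1|=1$ it gives the following limiting values.

| $\eta$ | 0.1 | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|
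| failure probability | $9\cdot10^{-11}$ | $2\cdot10^{-5}$ | $0.036$ | $0.26$ |

### 3.3 Why does a small learning rate help?

Take $d=1$, and let $x,y$ be the cosines of the angles between $U_k,V_k$ and $U_*,V_*$. While they are small, a step multiplies $x+y$ by about $1+h_k\sigma_1$ and $x-y$ by about $1-h_k\sigma_1$.

The preconditioner makes $h_k$ grow geometrically as the iterates approach the saddle. The two multipliers have nearly the same modulus both for small and for large $h_k$. The sum therefore gains on the difference only during about $1/\eta$ steps, and its total gain is $1/\theta$, however large the dimension is. If this gain is not enough, the run leaves the saddle with $xy<0$.

Afterwards $U_kV_k^\top\approx z_kM$, where $z_{k+1}=(az_k+\eta)^2/z_k$. This map cannot change the sign of $z_k$.

## 4 Theoretical analysis

We reduce (2) to $d\times d$ matrices and then treat three phases: the approach to the saddle, the $J$ steps in which the run escapes, and the final phase. Constants may depend on $\Sigma$, $\eta$ and the bounds on $m/n$ and $\beta$, unless they are called absolute.

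### 4.1 Reduction

The iteration commutes with $(U,V)\mapsto(tU,V/t)$, so we may take the initial variances to be $\beta/m$ and $\beta/n$. Each step multiplies the components orthogonal to $U_*,V_*$ by $a$. With $\epsilon_k=\beta q^{-k}=\eta/(ah_k)$, we can thus write
$$U_k=\sqrt{\epsilon_k}\,(U_*\bar A_k+U_\perp),\qquad V_k=\sqrt{\epsilon_k}\,(V_*\bar C_k+V_\perp).$$
Put $K=U_\perp^\top U_\perp$ and $L=V_\perp^\top V_\perp$. Then
$$\bar A_{k+1}=\bar A_k+h_k\Sigma\bar C_k(L+\bar C_k^\top\bar C_k)^{-1}.\tag{6}$$
Here and below, the equation for the other factor is obtained by exchanging $A\leftrightarrow C$ and $K\leftrightarrow L$.

The matrices $K,L$ are independent of $\bar A_0,\bar C_0$, and lie within $n^{-1/3}$ of $I$ with probability tending to one. We condition on them and treat them as arbitrary deterministic sequences with this property. It suffices to prove each claim along a subsequence of any given subsequence. We therefore assume that the finitely many deterministic quantities whose limits we need converge, possibly to $\infty$.

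Let $x_0=\frac12\sqrt{1/m+1/n}$, and define deterministic scales by
$$x_{i,0}=x_0,\qquad x_{i,k+1}=x_{i,k}\Big(1+\frac{h_k\sigma_i}{1+x_{i,k}^2}\Big).$$
Define the diagonal matrices
$$X_k=\mathrm{diag}(x_{i,k}),\qquad\mu_k=(I+X_k^2)^{-1},\qquad\lambda_k=I-X_kX_{k+1}^{-1}.$$
The normalized factors $A_k=X_k^{-1}\bar A_k$ and $C_k=X_k^{-1}\bar C_k$ satisfy
$$\begin{aligned}A_{k+1}&=(I-\lambda_k)A_k+\lambda_k\mu_k^{-1}C_k(L+C_k^\top X_k^2C_k)^{-1}\\&=(I-\lambda_k)A_k+\lambda_k\big(\mu_kC_k^{-\top}L+(I-\mu_k)C_k\big)^{-\top},\end{aligned}\tag{7}$$
where the second form requires $C_k$ to be invertible.

Initially $(A_0,C_0)=(W+\Delta,W-\Delta)$. The matrices $W,\Delta$ are standard Gaussian, and corresponding entries have correlation $(n-m)/(n+m)$. Their joint law converges in total variation to a nondegenerate Gaussian law. The updates are rational, so we may also apply them to complex data, with transposes left unconjugated.

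### 4.2 Approaching the saddle

**Lemma 1.** *There is $k_1=\log_q\beta+\sqrt{\log_qn}+O(1)$ such that, with $k_*=k_1+J$, the following hold.*

*(i) $X_{k_1}\to0$, and $h_{k_*}\lesssim x_{i,k_*}^2\lesssim h_{k_*}^2$ for all $i$.*

*(ii) At each step $k=k_1+j$ with $0\le j<J$, we have $\mu_k(I-\lambda_k)\to0$ and $(I-\mu_k)\mu_{k+1}\to0$.*

*(iii) If $\sigma_{d-1}\ge q^3\sigma_d$, then $\mu_k\to\mathrm{diag}(0,\dots,0,1)$ at one of these steps.*

*Proof.* Let $\bar x_{i,k}=x_0\prod_{l<k}(1+h_l\sigma_i)$. Using $\ln(1+t)\le t$ and $\lambda_{i,l}x_{i,l}^2\le\frac12(x_{i,l+1}^2-x_{i,l}^2)$, we get
$$0\le\ln\frac{\bar x_{i,k}}{x_{i,k}}\le\sum_{l<k}\lambda_{i,l}x_{i,l}^2\le\frac{x_{i,k}^2}2 .\tag{8}$$
Let $\ell_i$ be the first $k$ with $x_{i,k}\ge1$, and put $\ell=\min_i\ell_i$ and $k_1=\ell-2$.

Since $h_0$ is bounded, $\log_q(\bar x_{i,k}/x_0)=N^2/2+O(N+1)$, where $N=\max(0,\log_qh_k)$. By (8), $\bar x_{i,\ell_i-1}\le\sqrt e$ and $\bar x_{i,\ell_i}\ge1$. Hence $\log_qh_{\ell_i}=\sqrt{\log_qn}+O(1)$. This gives the formula for $k_1$ and shows that $h_{k_1}\to\infty$.

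From step $k_1$ on, any $x_{i,k}<1$ is multiplied by a factor tending to infinity. So $x_{i,\ell_i-2}\to0$ and $X_{k_1}\to0$. As $q^{J-4}\sigma_i\ge\sigma_1$, we have $\bar x_{i,\ell+J-4}\ge\bar x_{1,\ell}\ge1$. Thus $\bar x_{i,k_*-1}\to\infty$, and (8) gives $\ell_i\le k_*-1$.

If $x_{i,k}$ is bounded below, then
$$x_{i,k+1}\gtrsim x_{i,k}+h_k/x_{i,k}\gtrsim\sqrt{h_k}.$$
This proves the lower bound in (i) and the second limit in (ii). The upper bound in (i) follows from $x_{i,k+1}\le x_{i,k}+h_k\sigma_i$. The first limit in (ii) follows from $\mu_{i,k}(1-\lambda_{i,k})\le1/(h_k\sigma_i)$.

For (iii), note that $\bar x_{d,k+3}\lesssim\bar x_{i,k}$ for $i<d$. Hence $x_{d,\ell_i+1}\to0$, while $x_{i,\ell_i+1}\to\infty$. Take $k=1+\max_{i<d}\ell_i$. ∎

**Lemma 2.** *Let $\Theta=\lim(-1)^{k_1}\mathrm{diag}(\theta_i)$. Uniformly for bounded complex $(W,\Delta)$,*
$$(A_{k_1},C_{k_1})\to(W+\Theta\Delta,\ W-\Theta\Delta).$$

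*Proof.* Put $\bar\lambda_k=h_k\Sigma(I+h_k\Sigma)^{-1}$. For $k<k_1$, and as long as the iterates are bounded, the first form of (7) gives
$$A_{k+1}=(I-\bar\lambda_k)A_k+\bar\lambda_kC_k+O\big(\|\lambda_k\|(\|X_k\|^2+n^{-1/3})\big).$$
At these steps the entries of $\lambda_k$ are within a factor $2\kappa$ of each other. By (8) and $\sum_{k<k_1}\lambda_{i,k}\le\ln(x_{i,k_1}/x_0)$, the errors sum to $O(\|X_{k_1}\|^2+n^{-1/3}\ln n)=o(1)$.

The linear part does not increase the largest modulus of an entry of the pair. So the iterates remain bounded, and the errors can be dropped. The linear part preserves $A+C$ and multiplies row $i$ of $A-C$ by $(1-h_k\sigma_i)/(1+h_k\sigma_i)$. Finally, the factors of (3) with $k\ge k_1$ have product $1+o(1)$. ∎

### 4.3 Escaping the saddle

In this subsection, the index $j=0,\dots,J$ denotes the limit as $n\to\infty$ of the quantity at step $k_1+j$, and all matrices are real. By Lemma 1,
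$$\mu_j(I-\lambda_j)=0,\qquad(I-\mu_j)\mu_{j+1}=0,\qquad\mu_J=0.\tag{9}$$
We drop the index and mark the next step by $+$. By the first identity in (9), the limit of (7) is
$$A_+=(I-\lambda)\tilde A+\lambda\tilde C^{-\top},\qquad\tilde A=\mu A^{-\top}+(I-\mu)A,\tag{10}$$
and $(I-\lambda)\tilde A=(I-\lambda)A$. We write $Y=A_JC_J^\top$ for the final product.

A matrix $N$ is *diagonally stable* if $DN+N^\top D\succ0$ for some positive diagonal $D$. This property is open and excludes negative eigenvalues. It is preserved by multiplication on either side by a positive diagonal matrix.

**Lemma 3** (The sign is conserved). *Let $A,C$ be invertible. Then $\det\tilde A$ and $\det\tilde C$ have the signs of $\det A$ and $\det C$. The determinant of $A_+C_+^\top$ is zero or has the sign of $\det(AC^\top)$. If $\tilde A\tilde C^\top$ is diagonally stable, so is $A_+C_+^\top$.*

*Proof.* For diagonal $0\preceq D\preceq I$, the determinants of $D+(I-D)N$ and $D+N(I-D)$ equal the same convex combination of the principal minors of $N$, including the empty minor $1$. Applied to $\tilde AA^\top=\mu+(I-\mu)AA^\top$, this proves the first claim.

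With $N=\tilde A\tilde C^\top$, we have
$$\begin{aligned}A_+C_+^\top&=(\lambda+(I-\lambda)N)\,N^{-1}(\lambda+N(I-\lambda))\\&=(I-\lambda)N(I-\lambda)+2\lambda(I-\lambda)+\lambda N^{-1}\lambda.\end{aligned}$$
The first line proves the second claim. The second line proves the third, because $DN^{-1}=D(DN)^{-1}D$ has a positive definite symmetric part whenever $DN$ does. ∎

The next lemma is uniform in the conditioning of $A_0$, which is what makes the exponent in (4) sharp.

**Lemma 4** (Relative stability). *Let $A_0$ be invertible, and put $E_j=A_j^{-1}C_j-I$. There are absolute constants $c,C_1$ such that, if $\|E_0\|_F\le cJ^{-5}$, then all iterates are invertible and $\|E_j\|_F\le C_1J^2\|E_0\|_F$ for $j\le J$.*

*Proof.* All constants in this proof are absolute. Define
$$\Pi=A^{-1}\mu\tilde A^{-\top},\qquad B=(I-\lambda)\tilde A+\lambda\tilde A^{-\top},\qquad P=B^{-1}\lambda\tilde A^{-\top}.$$
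The matrix $B$ is invertible, by the determinant expansion above applied to $B\tilde A^\top$. When $\mu$, respectively $\lambda$, is invertible,
$$\Pi=(I+A^\top(\mu^{-1}-I)A)^{-1},\qquad P=(I+\tilde A^\top(\lambda^{-1}-I)\tilde A)^{-1}.$$
By continuity, $\Pi$ and $P$ are always symmetric with eigenvalues in $[0,1]$. Since $\Pi\tilde A^\top=A^{-1}\mu$, the matrix $\Pi$ annihilates row $i$ of $A$ whenever $\mu_{ii}=0$. The same identity and (9) give $\Pi P=\Pi$.

Let $R=I+E$. From $I-\Pi=A^\top(I-\mu)\tilde A^{-\top}$, we obtain
$$R':=\tilde C^\top\tilde A^{-\top}=R^{-1}\Pi+R^\top(I-\Pi).$$
Consequently $C_+=B((I-P)R+P)$ and $A_+=BQ$, where $Q=I-P+PR'^{-1}$. If $\|E\|_F\le\delta$ with $\delta$ small, both matrices are invertible, and
$$E_+=(I-P)E+P\big(E^\top(I-\Pi)-E\Pi\big)+O(\delta^2).\tag{11}$$

Let $\mathcal I=\{i:\mu_{ii}<1\}$, and let $\mathcal S$ be the span of the rows of $A$ indexed by $\mathcal I$. It contains the range of $I-\Pi$. Since $\tilde A^{-1}(I-\mu)=(I-\Pi)A^{-1}$, it also contains the rows of $\tilde A^{-\top}$ indexed by $\mathcal I$. The corresponding rows of $B$ therefore span $\mathcal S$, and those of $A_+$ span $Q^\top\mathcal S$. By (9), $\Pi_+$ annihilates $Q^\top\mathcal S$. Hence
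$$\|\Pi_+(I-\Pi)\|_2\le\|Q-I\|_2=O(\delta).\tag{12}$$

Multiply (11) by $\Pi_+$ on the right and on the left. By (12) and $\Pi P=\Pi$,
$$\begin{aligned}E_+\Pi_+&=(I-2P)E\Pi\,\Pi_++O(\delta^2),\\ \Pi_+E_+&=\Pi_+\big((E\Pi)^\top(I-\Pi)-\Pi E\Pi\big)+O(\delta^2).\end{aligned}$$
Suppose that $\|E_j\|_F\le\delta$ at all steps so far, and put $v=\|E_0\|_F+J\delta^2$. The first identity gives $\|E_j\Pi_j\|_F=O(v)$, and the second then gives $\|\Pi_jE_j\|_F=O(v)$. With $\Omega=E-E^\top$, Eq. (11) becomes
$$E_+=E-P\Omega+O(v),\qquad\Omega_+=\Omega-P\Omega-\Omega P+O(v).$$
The map $\Omega\mapsto\Omega-P\Omega-\Omega P$ does not increase the Frobenius norm. Thus $\|\Omega_j\|_F=O(Jv)$ and $\|E_{j+1}\|_F\le C_0J^2v$.

Take $\delta=2C_0J^2\|E_0\|_F$. The induction closes if $2C_0J^3\delta\le1$, which holds for small $c$. ∎

**Lemma 5** (With a gap, only the sign matters). *Let $d\ge2$ and $\sigma_{d-1}\ge q^3\sigma_d$. Suppose that all iterates are invertible and $\det(A_0C_0^\top)>0$. Let primes denote the first $d-1$ rows. If $\|A_0'^{\dagger}(C_0'-A_0')\|_F\le c'J^{-5}$, for a small absolute constant $c'$, then $Y$ is diagonally stable.*

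*Proof.* Let $j$ be the last step with $\mu_j=\mathrm{diag}(0,\dots,0,1)$, which exists by Lemma 1. Through step $j$ the last entry of $\mu$ is one. The formula $\tilde C^{-\top}=(\mu+CC^\top(I-\mu))^{-1}C$ then shows that the first $d-1$ rows evolve independently of the last rows.

Apply Lemma 4 to the pair $(A_0,A_0R)$ with $R=I+A_0'^\dagger(C_0'-A_0')$, which has the same first $d-1$ rows as $(A_0,C_0)$. We get $C_l'=A_l'(I+O(c'))$ for $l\le j+1$. The row space of $A'_{j+1}$ is $Q^\top\mathcal S$, in the notation of that proof. So the hyperplanes spanned by $A_j',C_j',A'_{j+1},C'_{j+1}$ are within angle $O(c')$ of each other. Let $v$ be a unit normal to the third.

By (9) and (10), the last rows of $A_{j+1}$ and $C_{j+1}$ are normal to the rows of $C'_j$ and $A_j'$, respectively. They are thus within angle $O(c')$ of $\pm v$. Passing to $\tilde A_{j+1}$ keeps the first $d-1$ rows, and averages the last row with a normal of the same orientation. The same is true of $\tilde C_{j+1}$.

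By Lemma 3, the two last rows have the same orientation, say that of $v$. After these rows are scaled to unit length, both matrices have the form $\binom{A'_{j+1}}{v^\top}(I+O(c'))$. Hence $\tilde A_{j+1}\tilde C_{j+1}^\top$ is diagonally stable. We have $\mu_l=0$ for $l\ge j+2$ and for $l=J$, so Lemma 3 finishes the proof. ∎

### 4.4 The final phase

We return to finite $n$. Put
$$\mathcal A_k=\sqrt{\epsilon_k}\,\Sigma^{-1/2}\bar A_k,\qquad\mathcal C_k=\sqrt{\epsilon_k}\,\Sigma^{-1/2}\bar C_k,\qquad H_k=\begin{pmatrix}0&\mathcal A_k\\ \mathcal C_k^\top&0\end{pmatrix}.$$
The eigenvalues of $H_k$ are the square roots, with both signs, of the eigenvalues of
$$Z_k=\mathcal A_k\mathcal C_k^\top=\Sigma^{-1/2}U_*^\top U_kV_k^\top V_*\Sigma^{-1/2}.$$
If $Z_k$ has a negative eigenvalue, then $\|Z_k-I\|_2\ge1$, so $\|U_kV_k^\top-M\|_2\ge\sigma_d$.

Eq. (6) reads $\mathcal A_{k+1}=a\mathcal A_k+\eta\Sigma\mathcal C_k(\epsilon_kL+\mathcal C_k^\top\Sigma\mathcal C_k)^{-1}$. Whenever $\epsilon_k\|H_k^{-1}\|^2$ is small, this gives
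$$H_{k+1}=g(H_k)+O(\epsilon_k\|H_k^{-1}\|^3),\qquad g(w)=aw+\eta/w.\tag{13}$$

Parametrize the imaginary axis by $w=\mathrm ic_0\sinh u$, where $c_0=2\sqrt{a\eta}$. Then $g$ becomes
$$T(u)=\mathrm{sgn}(u)\ln(2a|\sinh u|).$$
We apply $T$ to vectors entrywise and extend it analytically near nonzero real points. We need two properties.

**(T1)** The inverse branches of $T$ are $\Gamma(u)=\mathrm{arsinh}(e^u/2a)$ and $-\Gamma(-u)$. Since $\Gamma'=(1+4a^2e^{-2u})^{-1/2}$, they are 1-Lipschitz on $|\mathrm{Im}\,u|\le\pi/4$. On $\mathbb R$ we have $(\ln\Gamma')'=1-\Gamma'^2\le2(1-\Gamma')$. By the chain rule and a telescoping sum, the logarithm of the derivative of any composition of inverse branches is 2-Lipschitz.

**(T2)** For $t\ge c_0$, let $\mathsf P_t$ be the law of $u$ when $c_0\sinh u$ is a centered Cauchy variable of scale $t$. Its density is
$$\frac{t\,c_0\cosh u}{\pi(t^2+c_0^2\sinh^2u)}\le\frac1\pi .$$
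If $t=c_0\cosh u^*$, this density is bounded below at bounded distance from $u^*$, uniformly in $u^*$. The map $\xi\mapsto a\xi-\eta/\xi$ sends the centered Cauchy law of scale $t$ to that of scale $g(t)$ [Letac, 1977]. Thus $T$ sends $\mathsf P_t$ to $\mathsf P_{g(t)}$, and $g(t)\ge c_0$.

For $b\ge1$, we call $H$ *$b$-split with coordinates* $u\in\mathbb C^\nu$ if
$$H=S\,\mathrm{diag}\big(B_+,\,-B_-,\,\mathrm ic_0\sinh u,\,-\mathrm ic_0\sinh u\big)S^{-1},$$
where $\|S\|\|S^{-1}\|\le b$ and the numerical ranges of $B_\pm$ lie in
$$\{w:\ |\mathrm{Im}\,w|\le b\,\mathrm{Re}\,w,\ \ \mathrm{Re}\,w\ge c_0/(2b)\}.$$
In the next lemma we restart the clock at $k_*$, so that $\epsilon_0\to0$ as $n\to\infty$. Vectors are measured in the maximum norm.

**Lemma 6** (Convergence and trapping). *Fix $b\ge1$ and $r\in(0,1)$.*

*(a) Let $H_0$ be real and $b$-split with $\nu=0$, and let $\epsilon_0$ be small enough. Then $\|U_kV_k^\top-M\|_F\le C_be^{-k/C}$ for $k\ge C\ln(2+\|H_0\|)$, where $C$ depends only on $\eta$.*

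*(b) Let $\nu\ge1$, and let $\mathcal Q\subset\mathbb R^\nu$ be a cube of side $r$. Suppose that $H_0(u)$ is holomorphic on the complex $r$-neighborhood of $\mathcal Q$, is real for real $u$, and is $b$-split with coordinates $u$. Then $Z_k$ has a negative eigenvalue for all $k$, outside a subset of $\mathcal Q$ whose measure tends to zero with $\epsilon_0$, uniformly over such families.*

*Proof.* **One step.** Write a block $B=B_\pm$ as $B_0^{1/2}(I+\mathrm iB_1)B_0^{1/2}$, where $B_0\succ0$ and $B_1$ is Hermitian with $\|B_1\|\le b$. The numerical range of $B^{-1}$ lies in the sector $|\mathrm{Im}\,w|\le b\,\mathrm{Re}\,w$, and its Hermitian part is at least $B_0^{-1}/(1+b^2)$. So the numerical range of $g(B)$ lies in this sector and has real part at least $c_0/(\sqrt2\,b)$.

Fix a small $\delta>0$, and put $\delta_k=\delta/(k+1)^2$ and $r_k=\delta_k^3$. Call a real vector $u$ *$k$-regular* if all the numbers $|u_i|$, $|Tu_i|$ and $|Tu_i\pm Tu_j|$, $i\ne j$, are at least $\delta_k$.

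Suppose that $H_k$ is $b_k$-split, with $b_k\le2b$ and with coordinates $u$ within $r_k$ of a $k$-regular point. Then $\|H_k^{-1}\|=O(1/\delta_k)$, and $Tu$ is within $O(\delta_k^2)$ of the image of that point. Regard each $\pm\mathrm ic_0\sinh Tu_i$ as a separate block of $N=S^{-1}g(H_k)S$. The numerical ranges of distinct blocks are at distance $\gtrsim\delta_k$. Hence $X\mapsto NX-XN$ has an inverse of norm $O(1/\delta_k)$ on matrices with zero diagonal blocks.

We use the standard block perturbation argument [Stewart, 1973]. Given $\|E\|\ll\delta_k$, solve
$$NX-XN=E'+XE'-E-EX$$
by contraction, where $X$ has zero diagonal blocks and $E'$ is the block diagonal of $E+EX$. This gives $(N+E)(I+X)=(I+X)(N+E')$, with $\|E'\|=O(\|E\|)$ and $\|X\|=O(\|E\|/\delta_k)$. The constants do not depend on $\|N\|$.

By (13), $H_{k+1}$ is therefore $(b_k+e_k)$-split with coordinates
$$Tu+e,\qquad|e|\le e_k:=C_b\,\epsilon_k\delta_k^{-4}.\tag{14}$$
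The new scalar blocks come in opposite pairs because the spectrum is symmetric under $w\mapsto-w$. For real data they are imaginary, because they are isolated and the spectrum is also symmetric under $w\mapsto-\bar w$.

For fixed $\delta$, the geometric decay of $\epsilon_k$ makes $\sum_ke_k/r_k^2$ as small as we wish when $\epsilon_0$ is small. In particular, $b_k\le2b$ throughout.

**Part (a).** Regularity is vacuous, so $H_k$ stays split. Each block satisfies $B_{k+1}=g(B_k)+O(\epsilon_k)$, and hence $\|B_{k+1}\|\le a\|B_k\|+O(1)$. The blocks are thus bounded after $\ln(2+\|H_0\|)/|\ln a|$ steps. From then on, the Cayley transforms $\omega_k=(B_k-I)(B_k+I)^{-1}$ have norms bounded away from one.

With $\gamma=1-2\eta$, we have
$$\omega_{k+1}=\omega_k(\omega_k+\gamma I)(I+\gamma\omega_k)^{-1}+O(\epsilon_k).$$
Von Neumann's inequality gives
$$\|\omega_{k+1}\|\le\|\omega_k\|\,\frac{\|\omega_k\|+|\gamma|}{1+|\gamma|\|\omega_k\|}+O(\epsilon_k).$$
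After a bounded number of further steps, $\|\omega_k\|\le1/2$. It then decays at a geometric rate that depends only on $\eta$, and so does $H_k^2-I$. The claim follows from
$$\|U_kV_k^\top-M\|_F\lesssim\|Z_k-I\|+\sqrt{\epsilon_k}\,\|H_k\|+\epsilon_k.$$

**Part (b).** Let $u_k(t)$ be the coordinates at time $k$ of the run with parameter $t$. Let $\mathcal T_k$ consist of those $t\in\mathcal Q$ for which $u_l(t)$ is $l$-regular for all $l<k$. By (14), it suffices to show that $|\mathcal T_k\setminus\mathcal T_{k+1}|=O(\delta_k)$, with a constant independent of $\delta$.

We first construct local inverses. Fix $t\in\mathcal T_k$, and let $D_l$ be the polydisc of radius $r_l$ about $u_l(t)$. We claim that there is a holomorphic map $\Psi_k$ on $D_k$, with $\Psi_k(u_k(t))=t$, such that the run with parameter $\Psi_k(v)$ has coordinates in $D_l$ for $l\le k$ and coordinates $v$ at time $k$.

For $k=0$, take the identity. Suppose that $\Psi_k$ exists and $t\in\mathcal T_{k+1}$. On $D_k$, the next coordinates are $Tv+e(v)$. The function $e$ is holomorphic, because the relevant eigenvalues are simple. Cauchy's estimate gives $\|De\|=O(e_k/r_k^2)$ on the concentric closed polydisc $D_k'$ of radius $r_k-r_k^2$.

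Let $\Gamma_k$ be the inverse branch of $T$ whose image contains $u_k(t)$. For $v'\in D_{k+1}$, the map
$$v\mapsto\Gamma_k(v'-e(v))$$
is a contraction of $D_k'$, by (T1) and $r_{k+1}+2e_k\le r_k-r_k^2$. Its unique fixed point $v$ defines $\Psi_{k+1}(v')=\Psi_k(v)$. This proves the claim.

Now define, on $\mathcal T_k$,
$$\Phi_k(t)=\Gamma_0\circ\dots\circ\Gamma_{k-1}(u_k(t)),\qquad\text{so that}\quad u_k=T^k\circ\Phi_k .$$
This map has three properties.

- By (T1), $|\Phi_k(t)-t|\le\sum_le_l\le1$.
- By (T1) and the bound on $De$, the Jacobians of $\Phi_{k+1}$ and $\Phi_k$ have ratio $\exp(O(e_k/r_k^2))$. So all these Jacobians are at least $1/2$.
- It is injective. Indeed, if $\Phi_k(t)=\Phi_k(t')$, the two runs use the same branches and have the same $u_k$. Then $|u_l(t)-u_l(t')|\le2\sum_{j\ge l}e_j\le r_l/2$. Uniqueness of the fixed points gives $t'=\Psi_l(u_l(t'))$ by induction on $l$, and $l=k$ gives $t'=t$.

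By a change of variables, $|\mathcal T_k\setminus\mathcal T_{k+1}|$ is at most twice the measure of the points $v$ within distance one of $\mathcal Q$ for which $T^kv$ is not $k$-regular. By (T2), Lebesgue measure on this neighborhood is bounded by a constant times a product of laws $\mathsf P_{t_i}$. Under that product, each of the vectors $T^kv$ and $T^{k+1}v$ has independent entries with densities at most $1/\pi$. The measure is therefore $O(\delta_k)$. Sum over $k$ and let $\delta\to0$. ∎

It remains to check that the escape phase ends in a split matrix. We return to the original clock.

**Lemma 7** (Nondegeneracy). *For almost every real $\omega_0=(W,\Delta)$, all iterates of (10) are invertible. Moreover, there are $b$, $\nu=\nu(\omega_0)$ and a complex neighborhood of $\omega_0$ on which, for large $n$, $H_{k_*}$ is $b$-split with holomorphic coordinates $u^{(n)}\in\mathbb C^\nu$ that are real at real points. The maps $u^{(n)}-u^{(n)}(\omega_0)$ converge uniformly to a map whose differential at $\omega_0$ has rank $\nu$.*

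*Proof.* Let $\tau=\epsilon_{k_*}\Sigma^{-1}X_{k_*}^2$, so that $\mathcal A_{k_*}=\tau^{1/2}A_{k_*}$ and $\mathcal C_{k_*}=\tau^{1/2}C_{k_*}$. By Lemma 1, the diagonal entries of $\tau$ are bounded below. Order them decreasingly, and group those whose ratios have finite positive limits. On group $\alpha$, write $\tau=t_\alpha(D_\alpha+o(1))$, where $t_\alpha$ is a scalar and $D_\alpha$ is a fixed positive diagonal matrix.

Let $N_\alpha$ be the diagonal blocks in the block LDU factorization of $Y$. Consider the following conditions on $\omega_0$.

- All iterates of (10) and all the $N_\alpha$ are invertible.
- Each $D_\alpha N_\alpha$ has simple eigenvalues.
- The $d$ non-leading coefficients of the characteristic polynomials of the $D_\alpha N_\alpha$ have a nonzero Jacobian with respect to the diagonal entries of $W$.

Each condition says that certain rational functions are defined and nonzero, so it suffices to verify them at one point. Take $\Delta=0$ and $W$ positive diagonal. Then (10) acts on the diagonal entries separately, by maps
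$$x\mapsto(1-\lambda)x+\frac{\lambda x}{\mu+(1-\mu)x^2}.$$
These maps are nonconstant and preserve $(0,\infty)$. Thus $Y$ is diagonal, and $Y_{ii}$ is a positive nonconstant rational function of $W_{ii}$ alone. A generic choice of these entries satisfies all three conditions.

Fix an $\omega_0$ that satisfies them. By Lemma 2 and (7), $A_{k_*}$ and $C_{k_*}$ converge uniformly on a complex neighborhood of $\omega_0$. Let $A_{k_*}C_{k_*}^\top=\mathsf L\mathsf N\mathsf U$ be the block LDU factorization. Conjugation by $\mathrm{diag}(I,A_{k_*}^{-1}\mathsf L)$ turns $H_{k_*}$ into
$$\begin{pmatrix}0&\tau^{1/2}\mathsf L\\ \mathsf N\mathsf U\tau^{1/2}&0\end{pmatrix}=(I+o(1))\begin{pmatrix}0&\tau^{1/2}\\ \mathsf N\tau^{1/2}&0\end{pmatrix}(I+o(1)),$$
since $\tau^{1/2}\mathsf L\tau^{-1/2}\to I$ and $\tau^{-1/2}\mathsf U\tau^{1/2}\to I$.

A further conjugation of bounded condition number gives $(I+o(1))\mathsf D$. Here $\mathsf D$ is diagonal, with entries $\pm\sqrt{t_\alpha y}$ for the eigenvalues $y$ of $D_\alpha N_\alpha$. These entries satisfy $|w_i-w_j|\gtrsim|w_i|+|w_j|$ for $i\ne j$. On a circle $|w-w_i|=r|w_i|$ with small fixed $r$, we therefore have
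$$\|(w-\mathsf D)^{-1}\|=O(1/|w_i|),\qquad\|\mathsf D(w-\mathsf D)^{-1}\|=O(1).$$
By the resolvent expansion, the spectral projectors of $(I+o(1))\mathsf D$ converge to the coordinate projectors, and its eigenvalues are $(1+o(1))w_i$.

After shrinking the neighborhood, the eigenvalues $y$ that are not negative reals at $\omega_0$ give the blocks $B_\pm$. Each negative $y$ gives a coordinate $\mathrm{arsinh}((1+o(1))\sqrt{-t_\alpha y}/c_0)$. After centering, this converges to $\frac12\ln(y/y(\omega_0))$ if $t_\alpha\to\infty$. If $t_\alpha$ has a finite limit, it also converges to a function of $y$ with nonzero derivative. The third condition makes the differentials of the $y$'s independent, which proves the claim about the rank. ∎

### 4.5 Proofs of the theorems

**Proof of Theorem 1.** Take $\omega_0$ as in Lemma 7. If $\nu(\omega_0)=0$, Lemma 6(a) applies throughout a real neighborhood of $\omega_0$ for large $n$. By Lemma 1,
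$$\ln(2+\|H_{k_*}\|)\le\tfrac12\sqrt{\ln q\,\ln n}+O(1).$$
This gives alternative (a), with the factor $C_b$ absorbed by the term $\sqrt{\ln n}$.

If $\nu(\omega_0)\ge1$, complete $u^{(n)}-u^{(n)}(\omega_0)$ to a chart, using some entries of $(W,\Delta)$. By Lemma 7, for large $n$ the inverse charts are defined on a fixed polydisc, have bounded Jacobians, and cover a fixed neighborhood of $\omega_0$. Lemma 6(b) and Fubini's theorem give alternative (b) on a smaller fixed real neighborhood, outside a set of measure $o(1)$.

Finitely many such neighborhoods cover a compact set of probability arbitrarily close to one. This proves the theorem, and also shows that, along our subsequence,
$$p_n\to\mathbb P(\nu\ge1).\tag{15}$$
∎

**Proof of Theorem 2.** For large $n$, the integer $\nu$ counts the negative eigenvalues of $Z_{k_*}=\tau^{1/2}(Y+o(1))\tau^{1/2}$. So $\nu\ge1$ if $\det Y<0$, and $\nu=0$ if $Y$ is diagonally stable.

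By Lemmas 2 and 3, $\det Y$ almost surely has the sign of $\det(W+\Theta\Delta)\det(W-\Theta\Delta)$. Corresponding entries in row $i$ of these two matrices have correlation
$$\frac{1-\theta_i^2}{\sqrt{(1-\theta_i^2)^2+16\theta_i^2mn/(m+n)^2}}=\frac1{\sqrt{1+s_i^2}},$$
where all parameters are taken at their limits. Rescaling the rows gives $\mathbb P(\det Y<0)=F(s)$. With (15), this proves the lower bound. For $d=1$ it proves equality, and then $F(s)=\frac1\pi\arctan s_1$.

For the upper bound, Lemma 4 shows that $Y=A_J(I+E_J)^\top A_J^\top$ has a positive definite symmetric part unless
$$\sigma_{\min}(W)\le CJ^5\theta\,\|\Delta\|_F.\tag{16}$$
We use the bound $\mathbb P(\sigma_{\min}(W)\le t)\le C\sqrt d\,t$ [Edelman, 1988]. Write $\Delta=\varrho W+\sqrt{1-\varrho^2}\,\widehat W$, where $\widehat W$ is an independent copy of $W$, and put $N=\|(W,\widehat W)\|_F\ge\|\Delta\|_F$. The norm $N$ is independent of $W/N$, and $\mathbb P(N\le2d)\ge1/2$. Hence
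$$\mathbb P(\sigma_{\min}(W)\le tN)\le2\,\mathbb P(\sigma_{\min}(W)\le2dt)\le4Cd^{3/2}t .\tag{17}$$
Together, (16) and (17) prove the upper bound.

Under the gap assumption, Lemma 5 shows that $\det Y>0$ implies $\nu=0$, unless (16) holds with $W$ replaced by its first $d-1$ rows $W'$. The distance from a row of $W'$ to the span of the other rows has the $\chi_2$ distribution. Thus $\mathbb P(\sigma_{\min}(W')\le t)\le C_dt^2$. Repeating (17) bounds the exceptional probability by $C_dJ^{10}\theta^2$. ∎

Theorem 3 requires one more estimate.

**Lemma 8.** *For all $s\in[0,\infty)^d$,*
$$F(s)\ge\frac1\pi\arctan\big(\max_is_i\big),\qquad F(s)\ge\frac12-\frac12\prod_i(1+s_i^2)^{-1/2}.$$
*As $s\to0$, we have $F(s)=(2\pi)^{-1/2}\,\mathbb E(\sum_is_i^2\zeta_i^2)^{1/2}+o(\|s\|)$.*

*Proof.* The case $d=1$ is immediate. For $d\ge2$, let $G_1$ and $G_1+D_1G_1'$ be the first $d-1$ rows of the two matrices, where $D_1=\mathrm{diag}(s_1,\dots,s_{d-1})$. Let $v,v'$ be their oriented unit normals. Conditioning on these rows gives
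$$F(s)=\frac1\pi\,\mathbb E\arccos\frac{v\cdot v'}{\sqrt{1+s_d^2}}\ \ge\ \frac1\pi\arctan s_d.$$
Permuting the rows gives the first bound.

The function $\mathrm{sgn}\det$ is odd in each row, so each of its Hermite components has positive degree in every row. Mehler's formula then gives $1-2F(s)\le\prod_i(1+s_i^2)^{-1/2}$, which is the second bound.

As $s\to0$, we have $v'-v=-G_1^\dagger D_1G_1'v+o(\|s\|)$. The angle in the display is $O(\|s\|(1+\|G_1^\dagger\|\|G_1'\|))$, and $\mathbb E\|G_1^\dagger\|<\infty$, so dominated convergence applies. The vector $G_1'v$ is standard Gaussian and independent of $G_1$. For fixed $y$, the norm $\|G_1^\dagger y\|$ has the law of $\|y\|/\chi_2$. Therefore
$$F(s)=\frac1\pi\,\mathbb E\int_0^\infty\Big(s_d^2+t^{-2}\sum_{i<d}s_i^2\zeta_i^2\Big)^{1/2}te^{-t^2/2}\,dt+o(\|s\|).$$
Moving $t$ inside the square root gives the stated formula. ∎

**Proof of Theorem 3.** Since $h_0\to0$, we have $|\theta_i|=\vartheta(h_0\sigma_i)+o(1)$, where
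$$\vartheta(t)=\prod_{k\in\mathbb Z}\Big|\frac{tq^k-1}{tq^k+1}\Big|.$$
The function $\ln\vartheta(e^x)$ is the periodization, with period $\ln q$, of
$$\ln|\tanh(x/2)|=-2\sum_{j\ge1\text{ odd}}\frac{e^{-j|x|}}j.$$
The Fourier transform of the latter at frequency $\xi$ is $-\frac\pi\xi\tanh\frac{\pi\xi}2$. Put $\varphi=\pi\log_qt$. Comparing Fourier coefficients with those of $\ln|2\sin\varphi|=-\sum_{j\ge1}\cos(2j\varphi)/j$, we obtain
$$\vartheta(t)=2\mathcal E\,|\sin\varphi|\,\exp\Big(\sum_{j\ge1}\frac{2\mathcal E^{4j}\cos2j\varphi}{j(1+\mathcal E^{4j})}\Big).\tag{18}$$
This is Jacobi's imaginary transformation for a theta quotient. Together with $\vartheta\le1$, it gives $\vartheta\le C\mathcal E$ for an absolute $C$. The upper bound in (4) now follows from Theorem 2.

The mean of $\ln\vartheta$ over a period is $\ln\mathcal E$, so the mean of $\vartheta^2$ is at least $\mathcal E^2$ by Jensen's inequality. Since $h_0$ is proportional to $1/n$, the sequence $\log_qh_0$ accumulates at every residue modulo one. Along some subsequence, therefore, $\lim\sum_i\theta_i^2\ge d\mathcal E^2$.

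For $m=n$ we have $s_i=2|\theta_i|/(1-\theta_i^2)$. Lemma 8 then gives
$$p^*\ge\frac2\pi\arctan\mathcal E\ge\frac{\mathcal E}2,\qquad p^*\ge\frac12-\frac1{2\sqrt{1+4d\mathcal E^2}}.$$

Finally, fix $\Sigma$ with a simple smallest singular value and let $\eta\to0$. The gap assumption of Theorem 2 eventually holds, and $J^{10}\mathcal E^2=o(\mathcal E)$ because $J=O(1/\eta)$. By (18), $s_i=4\mathcal E|\sin\varphi_i|+O(\mathcal E^3)$, up to a term that vanishes as $n\to\infty$. The last part of Lemma 8 gives (5). ∎

## 5 Conclusion

The outcome of a randomly initialized run of ScaledGD is decided during its passage near the saddle at the origin. That passage brings the two factors into agreement only up to a factor of order $e^{-\pi^2/(4\eta)}$. If the remaining disagreement produces a negative eigenvalue, the run is trapped with probability tending to one. Otherwise it converges linearly. The constant $c_\eta$ must therefore be replaced by a learning rate that depends logarithmically on the desired confidence and on the rank, and it need not depend on the dimension.

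**Limitations.** The limit $m,n\to\infty$ is taken first, with $\Sigma$ and $\eta$ fixed, and we give no rate for it. The factor $d^{3/2}J^5$ is not optimized, and the critical value of $\eta\ln d$ is located only between $\pi^2/6$ and $\pi^2/2$. The leading term (5) is proved only for a simple smallest singular value. All statements assume exact arithmetic. Rounding errors do not decay, and they may eventually release a trapped run.
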